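# The number of rankings generated by path-based models in Data Envelopment Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path-based model of Data Envelopment Analysis is specified by its directions and a pair of path functions. The paper asks how many rankings of $n$ units, with $d$ inputs and outputs in total, can be produced under variable returns to scale by changing the path functions alone. The number never exceeds $(16\,d\log_2(n+1))^n$. For fixed $\varepsilon\in(0,1)$, large $n$ and $2\le d\le n^{1-\varepsilon}$, some positive data sets admit at least $(10^{-4}\varepsilon\,d\log_2 n)^n$ rankings, even when the directions are proportional and only the output path function varies.

Linear path functions generate at most $(n+1)^{2d+3}$ rankings, yet they deliver every rank that an individual unit can attain. These ranks can be computed in polynomial time for fixed $d$, whereas finding the best one is NP-hard when $d$ is unrestricted. Finally, any non-empty set of strict orders of a group of units is exactly the set of its tie-free rankings within a suitable larger data set with one input and one output.

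## 1. Introduction

Data Envelopment Analysis (DEA) compares decision making units (DMUs) with the frontier of a technology set built from their own inputs and outputs. A *path-based* model moves each DMU towards the frontier along a prescribed curve, and the score records how far it travels. The radial (Banker et al., 1984), hyperbolic (Färe et al., 1985), directional (Chambers et al., 1996) and generalised (Chavas and Cox, 1999) distance function models are of this kind. Halická et al. (2024) brought them under one general scheme for variable returns to scale (VRS). A model in that scheme consists of directions and two *path functions*, a concave one for inputs and a convex one for outputs.

The path functions range over an infinite-dimensional class, and the scores are often reported as a league table. This paper asks how much freedom the scheme leaves in that table. *With the data and directions fixed, how many rankings can the choice of path functions produce?*

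Evidence that rankings respond to such choices is mostly empirical. Kerstens et al. (2012) document the effect of the direction vector on portfolio rankings. Halická et al. (2024) report shifts of up to ten places among 30 companies. Their theory, continued in Halická et al. (2025), treats the properties of one model at a time. The closest theoretical work is that of Salo and Punkka (2011), who compute the best and worst ranks of a DMU as the weights in an efficiency ratio vary. We know of no earlier bound on the number of rankings in a family of path-based models.

Let $R(n,d)$ be the largest number of rankings obtainable for $n$ DMUs with $d$ inputs and outputs in total. Our main result is that, for fixed $\varepsilon\in(0,1)$ and large $n$,
$$
R(n,d)^{1/n}=\Theta(d\log n)\qquad\text{uniformly in } 2\le d\le n^{1-\varepsilon}.
$$
For fixed $d$, the maximum therefore grows faster than any exponential, although it is a vanishing fraction of $n!$. Linear path functions give only polynomially many rankings in that case, but they already give each DMU every rank it can have. The additional power of curved paths lies entirely in combining the positions of different DMUs.

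Several ingredients have precedents. Planar sections of DEA frontiers are a familiar tool (Førsund et al., 2009). Counting rankings leads to counting chains in a set system, a problem raised by Johnson et al. (2015), and our extremal data imitate their "tower of cubes". The recursive splitting of a group of units resembles the regular expressions for permutations of Molina Lovett and Shallit (2019). Sugishita and Carvalho (2025) store many bits in one parameter and decode them by a linear programme with steeply graded weights. We use the same idea, which is also related to deformed products (Amenta and Ziegler, 1999). The new difficulty is to realise the orders by *convex* paths in a single VRS technology, with few generating DMUs and few variables.

Section 2 recalls the general scheme, and Section 3 reduces it to a picture in the plane. Section 4 contains the results on individual ranks and the two bounds on $R(n,d)$. Section 5 treats prescribed sets of rankings and computational complexity, and gives a numerical example. Section 6 concludes. The longer proofs are collected in Appendix A.

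## 2. Preliminaries

Inequalities between vectors are componentwise, $\mathbf e$ is a vector of ones, and logarithms are to base 2.

### 2.1. Technology set

There are $n$ DMUs with inputs $\mathbf x_j\in\mathbb R^m$ and outputs $\mathbf y_j\in\mathbb R^s$, which form the columns of matrices $\mathbf X$ and $\mathbf Y$. We assume $m,s\ge1$ and put $d=m+s$. The VRS technology set is
$$
\mathcal T=\{(\mathbf x,\mathbf y):\ \mathbf X\boldsymbol\lambda\le\mathbf x,\ \mathbf Y\boldsymbol\lambda\ge\mathbf y,\ \mathbf e^T\boldsymbol\lambda=1\ \text{ for some }\boldsymbol\lambda\ge\mathbf 0\}.
$$
Its elements are called units. Adding a unit of $\mathcal T$ to the list of DMUs leaves $\mathcal T$ unchanged.

### 2.2. The general scheme and its rankings

Each DMU has a non-negative, non-zero direction $(\mathbf g_j^x,\mathbf g_j^y)$. The directions may depend on the data in any way, but they stay fixed while the path functions vary. The choice $(\mathbf g_j^x,\mathbf g_j^y)=(\mathbf x_j,\mathbf y_j)$ for positive data is called *proportional*. It is the choice (G1) of Halická et al. (2024). The score of DMU$_j$ is
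$$
\theta_j^*=\min\{\theta:\ (\mathbf x_j+(\psi^x(\theta)-1)\mathbf g_j^x,\ \mathbf y_j+(\psi^y(\theta)-1)\mathbf g_j^y)\in\mathcal T\}.\tag{1}
$$
The unit reached at $\theta_j^*$ is the *projection* of DMU$_j$. Following the same source, we call $\psi=(\psi^x,\psi^y)$ *admissible* if:

- the domain and the image of each function are $(0,\infty)$ or $\mathbb R$;
- $\psi^x$ is smooth, concave and increasing, and $\psi^y$ is smooth, convex and decreasing;
- $\psi^x(1)=\psi^y(1)=1$.

Both functions are then strictly monotone. We consider only pairs for which the minima in (1) exist. This is automatic for proportional directions. It is also automatic for the *linear models*
$$
\psi^x(\theta)=\theta,\qquad \psi^y(\theta)=1+p(1-\theta),\qquad p>0.\tag{2}
$$

The *ranking* generated by $\psi$ is the order of the DMUs by score, with ties allowed. The *rank* of a DMU is one plus the number of DMUs with a higher score. We write $R(n,d)$ for the maximum number of rankings generated by admissible pairs, taken over all data and directions with $n$ DMUs and $m+s=d$.

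## 3. Geometry of the rankings

### 3.1. Planar sections

Associate with DMU$_j$ the polygon
$$
K_j=\{(u,v)\in\mathbb R^2:\ (\mathbf x_j+(u-1)\mathbf g_j^x,\ \mathbf y_j+(v-1)\mathbf g_j^y)\in\mathcal T\}.
$$
It contains $(1,1)$ and is closed under increasing $u$ and decreasing $v$. It does not depend on $\psi$. As $\theta$ decreases from 1, the curve $\psi(\theta)$ leaves $K_j$ at the *exit point* $\psi(\theta_j^*)$. The ranking is the order in which this one curve leaves the $n$ polygons.

Write $(u',v')\succ(u,v)$ if $u'<u$ and $v'>v$.

**Lemma 1.** *Let $\psi$ be admissible and $P=\psi(\theta)$.*

*(a) $\theta_j^*\le\theta$ if and only if $P\in K_j$.*

*(b) $\theta_j^*<\theta$ if and only if $K_j$ contains a point $P'\succ P$.*

*Proof.* Part (a) follows from monotonicity. If $\theta_j^*<\theta$, take $P'=\psi(\theta_j^*)$. Conversely, let $P'\succ P$ lie in $K_j$. For $\theta'$ slightly below $\theta$, continuity gives $P'\succ\psi(\theta')$, and so $\psi(\theta')\in K_j$. ∎

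Put $U(P)=\{j:P\in K_j\}$ and $N=(n+1)^{2d+3}$.

**Lemma 2.** *The polygons $K_1,\dots,K_n$ are described by a total of at most $\ell=n(n+1)^d$ inequalities of the form*
$$
\alpha(1-u)+\beta(v-1)\le\gamma,\qquad \alpha,\beta,\gamma\ge0,\quad \alpha+\beta>0.\tag{3}
$$
*The map $U$ takes at most $N$ values, one of which is the empty set.*

*Proof.* The full-dimensional polyhedron $\mathcal T$ is generated by $n$ points and $d$ rays. Each facet hyperplane is spanned by $d$ generators, so there are at most $\binom{n+d}{d}\le(n+1)^d$ facets. For each $j$, a facet inequality becomes either vacuous or an inequality of the form (3).

An arrangement of $\ell$ lines has at most $2\ell^2+1\le N$ vertices, edges and cells altogether, and $U$ is constant on each of them. Finally, $U$ is empty beyond the last exit point of a linear model. ∎

### 3.2. Response functions

For proportional directions, $K_j$ is described by the *response function*
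$$
h_j(u)=\max\{v:\ (u\mathbf x_j,v\mathbf y_j)\in\mathcal T\},
$$
which is non-decreasing on its domain. Call a unit *regular* if its response function is defined and continuous on $[1/5,1]$ and is less than 1 at $u=1/5$.

**Lemma 3.** *Let the directions be proportional and let $\psi$ be admissible.*

*(a) If the curve $\psi$ passes through $(u,h_j(u))$, then this is the exit point of DMU$_j$.*

*(b) If DMU$_o$ and DMU$_j$ are regular, then the exit point of DMU$_o$ is $(u_o,h_o(u_o))$ for some $u_o\in(1/5,1]$. Moreover, $\theta_o^*-\theta_j^*$ has the sign of $h_j(u_o)-h_o(u_o)$.*

*Proof.* Part (a) follows from Lemma 1 and the monotonicity of $h_j$. In (b), the exit point $P=(u_o,v_o)$ satisfies $u_o\le1\le v_o$, which forces $u_o>1/5$. We have $P\in K_j$ if and only if $h_j(u_o)\ge v_o$. By continuity, $K_j$ contains a point $P'\succ P$ if and only if $h_j(u_o)>v_o$. Apply Lemma 1, first with $j=o$ and then with general $j$. ∎

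The next lemma constructs a model from its intended exit points.

**Lemma 4.** *Let $(u_0,v_0)=(1,1),(u_1,v_1),\dots,(u_k,v_k)$ have strictly decreasing abscissae. Suppose that the slopes of the successive chords are negative and strictly decreasing. Then some admissible curve with $\psi^x(\theta)=\theta$ passes through all the points.*

*Proof.* Through each point there is a line of negative slope that passes strictly below the other points. The maximum of these lines is a convex decreasing bijection of $\mathbb R$, and it is affine near each $u_i$. Convolve it with a smooth, even probability density of sufficiently small support. The result is a smooth convex decreasing bijection with the same values at the $u_i$. Take it as $\psi^y$. ∎

## 4. Rankings in the general scheme

### 4.1. Ranks of individual units

For the position of a single DMU, the whole scheme reduces to the one-parameter family (2).

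**Theorem 1.** *Fix arbitrary data and directions.*

*(a) For every admissible $\psi$ and every DMU$_o$, some linear model gives DMU$_o$ the same projection and the same sets of better, tied and worse DMUs.*

*(b) The linear models generate at most $(n+1)^{2d+3}$ rankings.*

*(c) For fixed $d$ and rational data and directions, the set of ranks that each DMU attains in the general scheme can be computed in polynomial time.*

*Proof.* (a) Let $P$ be the exit point of DMU$_o$. Either $P=(1,1)$ or $P\succ(1,1)$, so some linear curve passes through $P$. The conditions in Lemma 1 involve only $P$ and the polygons. Hence $P$ is also the exit point of DMU$_o$ on the linear curve, and all comparisons with DMU$_o$ are preserved.

(b) In model (2), $1-\theta_j^*$ is the minimum of $\gamma/(\alpha+\beta p)$ over the inequalities (3) of $K_j$. Two such fractions agree either identically or for at most one $p$. There are thus at most $\binom\ell2$ critical values of $p$, and the ranking is constant on each complementary interval. This gives at most $\ell(\ell-1)+1\le N$ rankings.

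(c) For fixed $d$, the facets and the critical values can be listed in polynomial time. Evaluate the ranking at each critical value and at one point of each complementary interval. By (a), no rank is missed. ∎

### 4.2. Upper bound

**Theorem 2.** *For all $n\ge1$ and $d\ge2$, one has $R(n,d)\le(16\,d\log(n+1))^n$.*

*Proof.* A ranking is determined by the chain of sets $\{j:\theta_j^*\le\theta\}$, which runs from $\emptyset$ to $\{1,\dots,n\}$. By Lemmas 1 and 2, its members belong to a fixed family of at most $N$ sets. Put $b=\lceil\log N\rceil$.

Mark the two ends of the chain. For every positive multiple $ib<n$, also mark the last member with at most $ib$ elements, together with its successor. The marked sets can be chosen in at most $N^{2n/b}\le4^n$ ways.

Let $A\subset A'$ be consecutive marked sets. If $|A'\setminus A|>b$, then $|A|\le ib<|A'|$ for some $i\ge1$, and the marking rule shows that no member lies strictly between them. Otherwise, the members between them are determined by giving each element of $A'\setminus A$ one of $b$ labels, namely the step at which it enters.

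There are therefore at most $(4b)^n$ chains. Finally, $b\le(2d+4)\log(n+1)\le4d\log(n+1)$. ∎

### 4.3. Lower bound

The preceding count ignores the requirement that the chain be traced by a curve of a particular shape. Its order is nevertheless correct, even when only the convex function $\psi^y$ may vary.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $n_0$ with the following property. If $n\ge n_0$ and $2\le d\le n^{1-\varepsilon}$, then there is a positive data set with $n$ DMUs, $d-1$ inputs and one output on which the admissible models with proportional directions and $\psi^x(\theta)=\theta$ generate at least*
$$
(10^{-4}\,\varepsilon\,d\log n)^n
$$
*rankings.*

The proof is in Appendix A. It divides almost all DMUs into groups whose size $q$ is of order $\varepsilon d\log n$. Each group can be ordered in at least $q!/2^q$ ways, independently of the other groups. This requires response functions with exponentially many pieces in $q$, which must come from a technology with only $o(n/\log n)$ generators. The following lemma supplies them by composing simple maps.

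Let $J=[-1,3]$. For $f:J\to\mathbb R$, let $\|f\|$ be the larger of its supremum norm and its Lipschitz constant. A *cascade* with parameters $(D,B,S,\kappa)$ consists of the following objects for each stage $k=1,\dots,D$:

- a set $P_k\subset J$ of at most $B$ points, including both endpoints;
- a 1-Lipschitz map $\sigma_k:J\to J$;
- functions $f_{k1},\dots,f_{kS}$ on $J$ with $\|f_{ki}\|\le\kappa$, where $\kappa>0$.

The map $\sigma_k$ and the functions $f_{ki}$ must be affine between consecutive points of $P_k$. For a *type* $\mathbf t\in\{1,\dots,S\}^D$, define
$$
F_{\mathbf t}(\tau)=\sum_{k=1}^D f_{kt_k}(\tau_k),\qquad \tau_1=\tau,\quad \tau_{k+1}=\sigma_k(\tau_k).
$$

**Lemma 5.** *There is an absolute integer constant $c_0$ such that the following holds with $C=(B+S)^{c_0D}$. Given a cascade with $C\kappa<1$, there are a function $G$ on $J$ and a technology $\mathcal T$ with these properties.*

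*(a) $\mathcal T$ is generated by at most $DBS$ positive DMUs with one output. The number of inputs is one if $D=1$ and $8D-2$ otherwise.*

*(b) For every type $\mathbf t$, one has $\|G\|+\|F_{\mathbf t}\|\le C\kappa$, and $\mathcal T$ contains a positive unit with response function*
$$
h_{\mathbf t}(u)=u\,\bigl(4+G(\tau)+F_{\mathbf t}(\tau)\bigr),\qquad \tau=\frac1u-2,\quad \frac15\le u\le1.\tag{4}
$$

The proof is in Appendix A. The term $G$ makes the response functions concave and is the same for all types. Since $3u<h_{\mathbf t}(u)<5u$, the units in (4) are regular. For $\tau\in[0,1]$ we have $(u,h_{\mathbf t}(u))\succ(1,1)$, so this point is the unit's exit point in some linear model.

*Remark 1.* The rankings counted in the proof of Theorem 3 are distinguished by strict inequalities between scores, so the bound persists on an open set of data. Indeed, suppose that every datum is multiplied by a factor between $1/\delta$ and $\delta$, where $\delta>1$. If a positive point $(u,v)$ lies in $K_j$, then $(\delta^2u,v/\delta^2)$ lies in the perturbed polygon, and vice versa. Hence the scores of each fixed model are continuous in the data.

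*Remark 2.* Theorem 3 is a worst-case statement. Its data are finely tuned, and the score differences within a group are very small. It makes no claim about typical samples. Some restriction on $d$ is necessary, because there are at most $n^n$ rankings in all.

## 5. Extensions

### 5.1. Prescribed sets of rankings

Theorem 2 limits the number of rankings of a whole sample. For a group inside a larger sample, the attainable strict orders obey no restriction at all.

**Theorem 4.** *Let $q\ge2$, and let $\Pi$ be a non-empty set of strict orders of $\{1,\dots,q\}$. There is a positive data set with one input and one output, consisting of DMU$_1,\dots,$ DMU$_q$ and at most $q(2|\Pi|+3)$ further DMUs, with the following property. Under proportional directions, the rankings induced on the first $q$ DMUs by admissible models are exactly the members of $\Pi$ and the complete tie.*

*Proof.* Let $\pi_k(j)$ be the position of $j$ in the $k$-th member of $\Pi$, with position 1 the best. Let $I_k=((k-1)/|\Pi|,\,k/|\Pi|)$. Define
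$$
F_j(\tau)=\rho\,\pi_k(j)\operatorname{dist}(\tau,J\setminus I_k)\qquad(\tau\in I_k),
$$
and put $F_j=0$ outside these intervals. For small $\rho>0$, Lemma 5 applies with $D=1$, $S=q$ and $B=2|\Pi|+3$. Add the $q$ resulting units to the data.

Take an admissible model in which these units are not all tied. Let $(u_j,v_j)$ and $(u_o,v_o)$ be the exit points of a worst and a best one. Their exit abscissae all lie in $[u_j,u_o]$, and on this interval
$$
h_j(u)\ge v_j>v_o\ge h_o(u).
$$
The response functions coincide whenever $\tau$ is outside the intervals $I_k$. Hence $[u_j,u_o]$ corresponds to a subset of a single $I_k$. By Lemma 3(b), the ranking is $\pi_k$.

Conversely, choose a linear model in which DMU$_1$ exits at some $\tau\in I_k$. The units are not all tied, by Lemma 3(b), so their ranking is $\pi_k$. Exit at $\tau=0$ gives the complete tie. ∎

*Remark 3.* For fixed $d$, exponentially many additional DMUs can be necessary. If all $q!$ orders occur, then every subset of the group is its intersection with a value of $U$. Lemma 2 then gives $2^q\le(n+1)^{2d+3}$.

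### 5.2. Complexity of the best rank

By Theorem 1, the best rank of a DMU can be found by searching over one real parameter. Even so, the assumption of fixed $d$ in Theorem 1(c) cannot be removed unless P = NP.

**Theorem 5.** *The following problem is NP-hard. Given positive rational data with one output and any number of inputs, a DMU and an integer $k$, decide whether some admissible model with proportional directions gives that DMU rank at most $k$.*

The proof, in Appendix A, combines Lemma 5 with a digit encoding similar to that of Sugishita and Carvalho (2025).

### 5.3. Numerical illustration

Six DMUs suffice to exhibit a ranking that no linear model generates. Take the efficient units $(1,4)$ and $(17,20)$, and let DMUs 1 to 4 be $(6,6)$, $(16,12)$, $(6,4)$ and $(12,6)$. With proportional directions, their values of $1-\theta^*$ in model (2) are
$$
\frac{1/2}{1+p},\qquad \frac{7/12}{4/3+p},\qquad \frac{5/4}{3/2+p},\qquad \frac{3/2}{2+p}.
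$$
DMUs 1 and 2 always precede DMUs 3 and 4. Both pairs change order at $p=1$, so the linear models generate only the first three rankings in Table 1.

| $\psi^y(\theta)$ | $\theta_1^*$ | $\theta_2^*$ | $\theta_3^*$ | $\theta_4^*$ | Ranking, best first |
|---|---|---|---|---|---|
| $1+\frac12(1-\theta)$ | 0.667 | 0.682 | 0.375 | 0.400 | 2, 1, 4, 3 |
| $2-\theta$ | 0.750 | 0.750 | 0.500 | 0.500 | {1, 2}, {3, 4} |
| $1+2(1-\theta)$ | 0.833 | 0.825 | 0.643 | 0.625 | 1, 2, 3, 4 |
| $\theta^{-2/3}$ | 0.732 | 0.734 | 0.525 | 0.522 | 2, 1, 3, 4 |

*Table 1. Scores for $\psi^x(\theta)=\theta$ and proportional directions.*

The response functions of the two pairs cross at $(3/4,5/4)$ and $(1/2,3/2)$. The curve $v=u^{-2/3}$ passes below the first point and above the second. It thereby combines two comparisons that linear models deliver only separately.

## 6. Conclusions

For fixed $\varepsilon$, large $n$ and $2\le d\le n^{1-\varepsilon}$, the largest number of rankings generated by the path functions of the VRS general scheme is $(\Theta(d\log n))^n$. The upper bound holds for all data and fixed directions. The lower bound is reached on specially constructed positive data with proportional directions.

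The results separate two kinds of sensitivity analysis. A claim about the rank of one DMU, or the order of two, holds throughout the scheme as soon as it holds for the linear models (2). The same test is insufficient for claims about several positions at once.

Three questions remain open.

- The constants in Theorems 2 and 3 are far apart. Does $R(n,d)^{1/n}/\log n$ converge for fixed $d$?
- What is the order of growth for constant directions or range directions?
- How many rankings arise for random data, or when differences below a fixed tolerance are ignored?

## Appendix A. Proofs of selected results

### Proof of Lemma 5

Put $Q_k(\tau)=\sum_{\xi\in P_k}|\tau-\xi|$. This function is $B$-Lipschitz and bounded by $4B$ on $J$. Its slope increases by 2 at each interior point of $P_k$. Every smallness requirement below has the form $(B+S)^{O(D)}\kappa<1$, and all the norms in (b) are at most $(B+S)^{O(D)}\kappa$. A sufficiently large $c_0$ covers them all.

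**The case $D=1$.** Let $G(\tau)=\kappa((B+2)\tau-Q_1(\tau))$. Each function $4+G+f_{1t}$ is concave, with slopes in $[\kappa,(2B+3)\kappa]$. Write its affine pieces as $\alpha+\beta(2+\tau)$. Then $\beta>0$, and $\alpha\ge3-5\beta>0$ for small $\kappa$.

The function $h_t$ prescribed by (4) is the minimum of the corresponding functions $\alpha u+\beta$. Use this minimum to extend it to all $u>0$. Let $\mu\in(0,1]$ be a lower bound for all the $\alpha$ and $\beta$, put $\Lambda=25/\mu$, and define the concave increasing function
$$
f(x)=\min_{1\le t\le S}\Lambda^t\,h_t(x/\Lambda^{2t}).
$$
Let $x=u\Lambda^{2t}$ with $u\in[1/5,1]$. The $t$-th term is at most $5\Lambda^t$. A term with $t'>t$ is at least $\mu\Lambda^{t+1}$. A term with $t'<t$ is at least $\mu\Lambda^{2t-t'}/5\ge\mu\Lambda^{t+1}/5$. Hence the $t$-th term attains the minimum.

Take as DMUs the points $(x,f(x))$ with $x=\Lambda^{2t}/(2+\xi)$, where $\xi\in P_1$ and $1\le t\le S$. Their technology lies on or below the graph of $f$, and it contains the graph over each interval $[\Lambda^{2t}/5,\Lambda^{2t}]$. The point $(\Lambda^{2t},\Lambda^t)$ therefore has response function (4). It belongs to $\mathcal T$ because $h_t(1)>1$.

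**The case $D\ge2$.** Put
$$
w_k=(B+2)^{D-k}\kappa,\qquad G(\tau)=-\sum_{k=1}^D w_kQ_k(\tau_k).
$$

*Step 1: a linear programme.* For each triple $\nu=(k,\xi,i)$ with $\xi\in P_k$ and $1\le i\le S$, introduce a variable $\lambda_\nu\ge0$ and the coefficient $c_\nu=f_{ki}(\xi)-w_kQ_k(\xi)$. For small $\kappa$ we have $|c_\nu|\le1/D$. Write $\langle\varphi\rangle_k=\sum_{\xi,i}\lambda_{k\xi i}\,\varphi(\xi,i)$.

Fix $\mathbf t$ and $\tau\in J$, and consider the equations
$$
\begin{gathered}
\langle1\rangle_k=1,\quad \langle i\rangle_k=t_k,\quad \langle i^2\rangle_k=t_k^2\qquad(k\le D),\\
\langle\xi\rangle_{k+1}-\langle\sigma_k(\xi)\rangle_k=0\qquad(k<D),
\end{gathered}\tag{5}
$$
$$
\langle\xi\rangle_1=\tau.\tag{6}
$$
They have a solution with $\mathbf c^T\boldsymbol\lambda=G(\tau)+F_{\mathbf t}(\tau)$. To obtain it, use only $i=t_k$ at stage $k$, and express $\tau_k$ as a convex combination of its two neighbours in $P_k$.

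*Step 2: a stable upper bound.* We claim that if $\boldsymbol\lambda\ge\mathbf0$ satisfies each equation in (5) and (6) with error at most $\Delta$, then
$$
\mathbf c^T\boldsymbol\lambda\le G(\tau)+F_{\mathbf t}(\tau)+C_1\kappa\Delta,\qquad C_1=(B+S)^{O(D)}.\tag{7}
$$
It matters that $C_1$ does not depend on the spacing of the points in $P_k$.

Set $\pi_{D+1}=0$. For $k=D,\dots,1$, define
$$
\varphi_k=f_{kt_k}+\pi_{k+1}\sigma_k-w_kQ_k,
$$
and let $\pi_k$ be a one-sided slope of $\varphi_k$ at $\tau_k$. Suppose that $\kappa+|\pi_{k+1}|\le w_k$, as is true for $k=D$. The slope of the first two terms then jumps by at most $2w_k$ at each breakpoint, so $\varphi_k$ is concave. Also $|\pi_k|\le(B+1)w_k$, which continues the induction.

Concavity, together with $f_{ki}-f_{kt_k}\le2\kappa(i-t_k)^2$, gives
$$
c_\nu+\pi_{k+1}\sigma_k(\xi)\le\varphi_k(\tau_k)+\pi_k(\xi-\tau_k)+2\kappa(i-t_k)^2 .
$$
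Multiplying by $\lambda_\nu$ and summing yields
$$
\begin{aligned}
\mathbf c^T\boldsymbol\lambda\le{}&\sum_k(\varphi_k(\tau_k)-\pi_k\tau_k)\langle1\rangle_k+\pi_1\langle\xi\rangle_1\\
&+\sum_{k<D}\pi_{k+1}\bigl(\langle\xi\rangle_{k+1}-\langle\sigma_k(\xi)\rangle_k\bigr)+2\kappa\sum_k\langle(i-t_k)^2\rangle_k .
\end{aligned}
$$
The right-hand side is a linear combination of the left-hand sides of (5) and (6), with coefficients of size at most $(B+S)^{O(D)}\kappa$. When the equations hold exactly, it telescopes to $G(\tau)+F_{\mathbf t}(\tau)$. This proves (7).

*Step 3: the data.* Write the $4D-1$ equations (5) as $\mathbf A\boldsymbol\lambda=\mathbf b_{\mathbf t}$, and let $\mathbf a_\nu$ be the columns of $\mathbf A$. All entries of $\mathbf A$ and $\mathbf b_{\mathbf t}$ are smaller than $E=S^2+4$ in absolute value. Put $\eta_\nu=1/D+1+\xi$ if $k=1$, and $\eta_\nu=1/D$ otherwise. Define the generating DMUs by
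$$
\mathbf x_\nu=\frac1{\eta_\nu}\begin{pmatrix}E\mathbf e+\mathbf a_\nu\\ E\mathbf e-\mathbf a_\nu\end{pmatrix},\qquad y_\nu=\frac{4/D+c_\nu}{\eta_\nu},\tag{8}
$$
and the unit of type $\mathbf t$ by
$$
\mathbf x_{\mathbf t}=\begin{pmatrix}DE\mathbf e+\mathbf b_{\mathbf t}\\ DE\mathbf e-\mathbf b_{\mathbf t}\end{pmatrix},\qquad y_{\mathbf t}=1.
$$
All these data are positive.

Let $u=1/(2+\tau)$, write the intensity of DMU$_\nu$ as $u\eta_\nu\lambda_\nu$, and put $\delta=D-\sum_\nu\lambda_\nu$. Then $(u\mathbf x_{\mathbf t},v)\in\mathcal T$ if and only if some $\boldsymbol\lambda\ge\mathbf0$ satisfies
$$
\sum_\nu\eta_\nu\lambda_\nu=2+\tau,\qquad
\|\mathbf A\boldsymbol\lambda-\mathbf b_{\mathbf t}\|_\infty\le E\delta,\qquad
\frac vu\le4-\frac{4\delta}D+\mathbf c^T\boldsymbol\lambda.
$$
The second condition gives $\delta\ge0$. The first reads $\langle\xi\rangle_1-\tau=\delta/D+1-\langle1\rangle_1$. Thus (7) applies with $\Delta=(E+1)\delta$.

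If $C_1\kappa(E+1)\le4/D$, we obtain $v/u\le4+G(\tau)+F_{\mathbf t}(\tau)$. The solution from Step 1 attains this bound, which proves (4). As before, $h_{\mathbf t}(1)>1$ places the unit in $\mathcal T$. ∎

### Reading digits with a cascade

The two remaining proofs use the following device. Let $\omega_1,\dots,\omega_M$ be positive weights with $\omega_1\le1/3$ and $\omega_{i+1}\le\omega_i/3$. For $\tau\in J$, define
$$
\tau^{(1)}=\tau,\qquad \tau^{(i+1)}=\min\{\tau^{(i)},|\tau^{(i)}-\omega_i|\},\qquad
\zeta_i(\tau)=\frac{\tau^{(i)}-\tau^{(i+1)}}{\omega_i}.
$$
Each step is a 1-Lipschitz map of $J$ into itself, with breakpoints $\omega_i/2$ and $\omega_i$. The value $\zeta_i$ lies in $[0,1]$ and is a $(2/\omega_i)$-Lipschitz function of $\tau^{(i)}$.

Let $\tau=\sum_k z_k\omega_k$ with $\mathbf z\in\{0,1\}^M$. Since $\sum_{k>i}\omega_k\le\omega_i/2$, induction gives $\tau^{(i)}=\sum_{k\ge i}z_k\omega_k$. Therefore
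$$
\zeta_i\Bigl(\sum_k z_k\omega_k\Bigr)=z_i.\tag{9}
$$

### Proof of Theorem 3

Let $q=2^a$ with $a\ge1$, and let $D,r,c$ be positive integers with $Dr\ge7q$. Steps 1–4 construct at most $D8^r+cq$ DMUs with at least $(q!/2^q)^c$ rankings. They use a parameter $\rho\to0$, and their implied constants may depend on $q,D,r,c$.

*Step 1: many orders have short codes.* Partition $\{1,\dots,q\}$ into consecutive *blocks* of size $2^i$, for each $i=0,\dots,a$. Assign a word $\beta_j\in\{0,1\}^{2a}$ to each $j$. Call the assignment *good* if, for every $i\ge1$, the words of any two indices in a block of size $2^i$ differ within their first $2i$ letters. In particular, the words of a good assignment are distinct.

At least $q!/2^q$ orders arise as lexicographic orders of good assignments. To see this, draw $q$ independent uniform numbers from $[0,1]$, one at a time, and take their first $2a$ binary digits as words. For a given $j$, there are $2^{i-1}$ indices whose smallest common block with $j$ has size $2^i$. Each of these, if drawn earlier, excludes an interval of length $4^{-i}$. The total excluded length is at most $\sum_{i\ge1}2^{i-1}4^{-i}=1/2$.

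The assignment is thus good with probability at least $2^{-q}$. When it is good, its lexicographic order is the order of the numbers. Each order of the numbers has probability $1/q!$, which proves the claim.

For a *level* $l=1,\dots,2a$, call the blocks of size $2^{\lfloor(l-1)/2\rfloor}$ its *classes*, and let $m_l$ be their number. Then $\sum_l m_l<4q$. In a good assignment, two members of a class of level $l$ differ within their first $l-1$ letters.

*Step 2: the technology.* For each level $l$ in turn, introduce:

- one *class digit* for each class, with weights $\rho^{2l-1}3^{-i}$, $i=1,\dots,m_l$;
- then $a+1$ *steering digits*, with weights $\rho^{2l}3^{-i}$, $i=1,\dots,a+1$.

The number of digits is at most $4q+2a(a+1)\le7q$. For $\rho\le3^{-q}$, each weight is at most a third of the preceding one. Let $i(l,j)$ be the index of the class digit for the level-$l$ class containing $j$, and put
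$$
F_j(\tau)=\frac32\sum_{l=1}^{2a}\rho^{2l}\,\zeta_{i(l,j)}(\tau).
$$

Split the digits into $D$ consecutive stages of at most $r$ digits each. Let $\sigma_k$ be the composition of the digit maps in stage $k$, or the identity if the stage is empty. Each digit map splits an affine piece into at most three. Hence $3^r+1$ breakpoints, including endpoints, suffice for $\sigma_k$ and all the $\zeta_i$ of that stage, viewed as functions of the stage's input.

The contribution of a stage to $F_j$ is determined by a subset of its digits, so it has at most $2^r$ forms. Its norm is $O(\rho)$, because $\rho^{2l}/\omega_{i(l,j)}\le3^q\rho$. We thus have a cascade with $B=3^r+1$, $S=2^r$ and $\kappa=O(\rho)$.

For small $\rho$, Lemma 5 gives a technology with at most $D(6^r+2^r)\le D8^r$ generators. It contains units $(\mathbf x_j,y_j)$, $j=1,\dots,q$, whose response functions are given by (4) with $F_j$ and with $\|G\|=O(\rho)$.

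*Step 3: exit points for one order.* There are $q$ numbers $\sum_{i=1}^{a+1}z_i3^{-i}$ with $z_i\in\{0,1\}$ and $z_1=1$. Choose $\gamma_1>\dots>\gamma_{q-1}$ among them. They lie in $[1/3,1/2)$.

Fix a good assignment, and list the indices as $j_1,\dots,j_q$ in increasing lexicographic order of their words. Let $\chi_k$ be the longest common prefix of $\beta_{j_k}$ and $\beta_{j_{k+1}}$. These prefixes are distinct, since $j_k$ is the last index in the list whose word begins with $\chi_k0$.

For each $j$, define a digit vector $\mathbf z^j$ by the following rules at level $l$.

- For each class, look for a member whose word shares its first $l-1$ letters with $\beta_j$. There is at most one. The class digit is the $l$-th letter of that member's word, or 0 if there is no such member.
- If the first $l$ letters of $\beta_j$ form the word $\chi_k1$ for some $k$, the steering digits are those of $\gamma_k$. Otherwise they are zero.

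Put
$$
\bar\tau_j=\sum_i z_i^j\omega_i,\qquad W_j=4+G(\bar\tau_j)+F_j(\bar\tau_j),\qquad
(u_j,v_j)=\Bigl(\frac1{2+\bar\tau_j},\frac{W_j}{2+\bar\tau_j}\Bigr).
$$
The point $(u_j,v_j)$ lies on the graph of $h_j$ and tends to $(1/2,2)$ as $\rho\to0$. In the class containing $j$, the first rule selects $j$ itself. Hence (9) gives
$$
F_j(\bar\tau_j)=\frac32\sum_l\rho^{2l}\beta_{jl}.
$$

Let $j=j_k$ and $j'=j_{k+1}$, and let $\chi_k$ have length $l-1$. The vectors $\mathbf z^j$ and $\mathbf z^{j'}$ agree at all earlier levels and in the class digits of level $l$. Their steering digits at level $l$ represent $0$ and $\gamma_k$, respectively. All later weights are $O(\rho^{2l+1})$. Since $G$ is $O(\rho)$-Lipschitz,
$$
\bar\tau_{j'}-\bar\tau_j=\rho^{2l}(\gamma_k+O(\rho)),\qquad
W_{j'}-W_j=\rho^{2l}\bigl(\tfrac32+O(\rho)\bigr).
$$
Thus $u_{j'}<u_j$ for small $\rho$, and the chord between the two points has slope
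$$
\frac{v_{j'}-v_j}{u_{j'}-u_j}
=W_j-(2+\bar\tau_j)\frac{W_{j'}-W_j}{\bar\tau_{j'}-\bar\tau_j}
\ \longrightarrow\ 4-\frac3{\gamma_k}.\tag{10}
$$
These limits lie in $[-5,-2)$ and decrease strictly with $k$.

*Step 4: independent groups.* For $i=0,\dots,c-1$, add the group of DMUs $(2^i\mathbf x_j,2^{-i}y_j)$, $j=1,\dots,q$. They belong to $\mathcal T$ by free disposability, and their response functions are $u\mapsto2^ih_j(2^iu)$.

Choose a good assignment separately for each group. For group $i$, take the points of Step 3 and transform them by $(u,v)\mapsto(2^{-i}u,2^iv)$. Each transformed point lies on the graph of the corresponding response function.

List $(1,1)$ first, followed by the groups in turn, each in its chosen order. The points of group $i$ tend to $(2^{-i-1},2^{i+1})$. By (10), the chord entering group $i$ and the chords within it have limiting slopes
$$
-2\cdot4^i,\quad 4^i\Bigl(4-\frac3{\gamma_1}\Bigr),\quad\dots,\quad4^i\Bigl(4-\frac3{\gamma_{q-1}}\Bigr).
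$$
The last of these is at least $-5\cdot4^i$, which exceeds $-2\cdot4^{i+1}$. The entire sequence of limiting slopes is therefore negative and strictly decreasing.

There are finitely many choices of assignments. Hence one sufficiently small $\rho$ makes Lemma 4 applicable to all of them, on the same data set. By Lemma 3(a), the resulting model gives each added DMU the abscissa of its point as its score. Every group is then ranked in its chosen order. This yields at least $(q!/2^q)^c\ge(q/(2\mathrm e))^{cq}$ rankings.

*Step 5: the parameters.* Put
$$
D=\max\{1,\lfloor d/8\rfloor\},\qquad r=\lfloor(\varepsilon/6)\log n\rfloor.
$$
Let $q$ be the largest power of two with $7q\le Dr$, and let $c=\lfloor(n-D8^r)/q\rfloor$. We have $D\ge d/16$ and $q\le D8^r\le n^{1-\varepsilon/2}$. For $n$ large in terms of $\varepsilon$, we also have $r\ge(\varepsilon/7)\log n$. Consequently,
$$
q>\frac{Dr}{14}\ge\frac{\varepsilon d\log n}{1568},\qquad cq\ge n-2n^{1-\varepsilon/2}.
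$$

The construction uses at most $n$ DMUs and at most $d-1$ inputs. Repeating a DMU or an input brings these numbers to exactly $n$ and $d-1$ without changing any score. For large $n$, the number of rankings is at least
$$
\Bigl(\frac q{2\mathrm e}\Bigr)^{n}n^{-2n^{1-\varepsilon/2}}\ge\Bigl(\frac q6\Bigr)^n\ge(10^{-4}\varepsilon d\log n)^n.\qquad∎
$$

### Proof of Theorem 5

We reduce from the NP-complete subset sum problem (Karp, 1972). Given positive integers $\alpha_1,\dots,\alpha_M$ and $b$, with $M\ge2$, it asks whether $\sum_i\alpha_iz_i=b$ for some $\mathbf z\in\{0,1\}^M$.

Take $\omega_i=3^{-i}$, and define $F_0=0$ and
$$
F_\pm=\rho\Bigl(\frac12\pm\Bigl(\sum_i\alpha_i\zeta_i-b\Bigr)-\sum_i\alpha_i\min\{\zeta_i,1-\zeta_i\}\Bigr).
$$
These functions come from a cascade with one digit per stage, the constant terms being placed in the first stage. Its parameters are $D=M$, $S=3$ and $B=5$, with $P_i=\{-1,\omega_i/2,3\omega_i/4,\omega_i,3\}$. We may take $\kappa=4\cdot3^M\rho\,(b+\sum_i\alpha_i)$.

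A rational $\rho>0$ of polynomial bit length ensures $C\kappa<1$. The generators (8) and the three units $0,+,-$ can then be computed in polynomial time. Together they form the data set, of size $n$.

In every admissible model, each generator scores higher than unit 0. Indeed, by (8) and $|c_\nu|\le1/D$, the ratio of output to the sum of inputs varies among the generators by a factor of at most $5/3$. The exit point of a generator therefore satisfies $v/u\le5/3$. The exit point of unit 0 satisfies $v/u>3$. While $u>0$, the ratio $v/u$ increases strictly as $\theta$ decreases from 1, which proves the assertion.

By Lemma 3(b), unit 0 has rank at most $n-2$ if and only if $F_+\ge0$ and $F_-\ge0$ at its exit point. Equivalently,
$$
\Bigl|\sum_i\alpha_i\zeta_i-b\Bigr|+\sum_i\alpha_i\min\{\zeta_i,1-\zeta_i\}\le\frac12.\tag{11}
$$
If (11) holds, round each $\zeta_i$ to a nearest $z_i\in\{0,1\}$. Then $|\sum_i\alpha_iz_i-b|\le1/2$, so $\mathbf z$ solves the instance.

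Conversely, let $\mathbf z$ be a solution. By (9), inequality (11) holds at $\tau=\sum_i z_i\omega_i\in[0,1]$, and some linear model makes unit 0 exit there. ∎
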